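\documentclass{siamltex}

\newcommand{\prob}{\mbox{Prob}}
\newcommand{\E}{{\rm E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}

\begin{document}

\title{Short Proofs for Optimal Bidding \\ in Multiple-Object Auctions
with Equal Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the auction of Kao, Qi, and Tan, $k$ bidders with equal budgets
compete for $n\geq k$ objects of equal value. An adversary bidder knows
the algorithms of the others, but not their independent random choices.
The main theorem of Kao et al.\ gives an optimal algorithm for $k=2$,
which wins at least $n/2$ objects on average. We prove this theorem with
one formula in one random number. The proof adds up $n$ slopes, and needs
no joint density, no geometry, and no distinction between odd and even
$n$. The same device, with a maximality argument, proves that for all
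$n\geq k\geq 2$ there is a bid distribution which secures the optimal
average of $n/k$ objects for each disadvantaged bidder, provided they all
use it. This settles a conjecture of Kao et al.\ by way of a short proof
of a coupling theorem of Wang and Wang. Our distributions are explicit
when $k=2$ or $k$ divides $n$; otherwise we prove existence only.
\end{abstract}

\begin{keywords}
auction theory, bidding algorithms, Colonel Blotto game, distributions
with given marginals, joint mixability
\end{keywords}

\begin{AMS}
60C05, 60E05, 91A05, 91A06, 91B26
\end{AMS}

\section{Introduction}
A bidder who must spread a fixed budget over several simultaneous
auctions cannot afford to be predictable. A rival who knows his bids can
give up one object and narrowly outbid him on all the rest. Kao, Qi, and
Tan \cite{KQT} asked how well randomization protects such a bidder when
the rival knows his algorithm. Their model makes the following
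assumptions.

\begin{itemize}
\item There are $k\geq 2$ bidders and $n\geq k$ objects. Every bidder
  wants as many objects as possible.
\item Every bidder places $n$ positive sealed bids, one per object, whose
  total is at most 1. An object goes to its highest bidder, and ties are
  broken uniformly at random.
\item One bidder $\A$, the \emph{adversary}, knows the algorithms of the
  other $k-1$, but does not see their random choices. Those
  \emph{disadvantaged} bidders run a common algorithm independently of
  each other.
\end{itemize}

An algorithm is identified with the probability distribution of its bid
sequence. It \emph{secures} $w$ objects if each disadvantaged bidder wins
at least $w$ objects on average, whatever $\A$ does. It is \emph{optimal}
if no algorithm secures more. The main theorem of Kao et al.\
\cite[Theorem~2.5]{KQT} gives an explicit optimal algorithm for $k=2$,
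which secures $n/2$ objects. They also secure $n/k$ objects when $k$
divides $n$ \cite[Theorem~3.5]{KQT}, and conjecture that the distribution
needed for this exists for all $n\geq k$ \cite[Conjecture~3.2]{KQT}.

For two bidders, the problem is to find $n$ uniform random variables with
a constant sum. When $n$ is odd, Kao et al.\ use a three-dimensional
density, found from a differential equation and checked by multiple
integration. Easier solutions are known in other settings. The auction is
a Colonel Blotto game, which Gross and Wagner \cite{GW} solved
geometrically and Weinstein \cite{Wei} solved with one-dimensional
distributions. In work on variance reduction, Gaffke and R\"uschendorf
\cite{GR} combined complementary pairs with a piecewise linear triple for
odd $n$, and Arvidsen and Johnsson \cite{AJ} iterated the doubling map.
Casarin et al.\ \cite{CCFR} developed a general theory of sampling on
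line segments, whose endpoints are found by convex minimization.

For more bidders, Boix-Adser\`a, Edelman, and Jayanti \cite{BEJ} treated
the case where $k$ divides $n$ and the case $k=3$. The general case can
be deduced from theorems of Wang and Wang \cite{WW11,WW16} on coupling
monotone densities to have a constant sum, which Perchet, Rigollet, and
Le Gouic \cite{PRL} applied to two-player games. The proofs of those
theorems use discretization and long inductions, and Wang
\cite[Open Problem~2]{Wan} asked for probabilistic or analytic ones.
Pebody \cite{Peb} proved a discrete version for three variables, also by
induction.

We work from a single observation about tent-shaped functions on a
circle: each is uniformly distributed, and with suitable weights their
slopes cancel. This gives the two-bidder theorem at once, with the same
formula for every object and every $n$. The resulting distribution is not
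new. It is the circulant distribution of \cite[\S4.1]{CCFR} for the cycle
graph, and what we add is a description that makes its two required
properties immediate. The saving is large relative to \cite{KQT}, and
smaller relative to \cite{AJ,GR,Wei}, whose constructions are already
short.

With unequal tents, the same observation is the building block of a
one-page proof of the coupling theorem of \cite{WW16}, free of
discretization and induction. This secures $n/k$ objects for all
$n\geq k$ by one argument, though not by a formula. When $k$ divides $n$,
we have no simpler formula than the known one, and we include it with a
one-line verification.

Section~\ref{s:two} proves the two-bidder theorem.
Section~\ref{s:many} treats any number of bidders.
Section~\ref{s:ext} turns to objects of distinct values and to what
remains open. Below, $W(\A)$ is the adversary's expected number of
objects, and $\{x\}=x-\lfloor x\rfloor$ for a real number $x$.

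\section{The Case of Two Bidders}
\label{s:two}
The first lemma is the standard reduction to marginals
\cite{GW,KQT,Mye}. We state it for every $k$, since \S\ref{s:many} also
uses it. Let $F_k$ be the distribution function
\[
F_k(t)=\left(\frac{nt}{k}\right)^{1/(k-1)},\qquad 0\leq t\leq\frac{k}{n}.
\]
Thus $F_2$ is uniform on $[0,2/n]$. A bid drawn from $F_k$ is positive
with probability 1.

\begin{lemma}
\label{l:marginal}
If the bids $b_1,\ldots,b_n$ of an algorithm sum to $1$ and each has
distribution $F_k$, then the algorithm secures $n/k$ objects and is
optimal.
\end{lemma}
\begin{proof}
A bid $a_i$ of $\A$ wins object $i$ with probability at most
$\prob\{b_i\leq a_i\}^{k-1}\leq na_i/k$. Hence $W(\A)\leq n/k$. By
symmetry, each other bidder wins $(n-W(\A))/(k-1)\geq n/k$ objects on
average. No algorithm secures more, because $\A$ can run it too, and then
all $k$ bidders have the same expectation.
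\end{proof}

Regard $[0,1)$ as a circle, and cut it into arcs $I_1,\ldots,I_n$ of
lengths $d_1,\ldots,d_n\in(0,1)$. The \emph{tent} $T_i$ is the continuous
function on the circle that falls linearly from 1 to 0 along $I_i$ and
rises linearly back to 1 along the rest of the circle.

\begin{lemma}
\label{l:tent}
If $V$ is uniform on the circle, then each $T_i(V)$ is uniform on
$[0,1]$, and $\sum_i d_i(1-d_i)T_i(V)$ is constant.
\end{lemma}
\begin{proof}
We have $T_i\leq t$ on a fraction $t$ of the fall and on a fraction $t$
of the rise, which proves the first claim. The slope of $d_i(1-d_i)T_i$
is $d_i-1$ inside $I_i$ and $d_i$ outside it. So the sum is continuous
and has slope $d_1+\cdots+d_n-1=0$ inside every arc.
\end{proof}

\begin{theorem}
\label{t:two}
Let $k=2$ and $n\geq 2$. The disadvantaged bidder $\B$ draws $V$
uniformly from $[0,1)$ and bids
\[
b_i=2\min\left(\frac{y_i}{n-1},\,1-y_i\right),
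\qquad\mbox{where } y_i=\left\{V-\frac{i}{n}\right\},
\]
on object $i$. This algorithm secures $n/2$ objects for $\B$ and is
optimal.
\end{theorem}
\begin{proof}
For the equal arcs $I_i=[\frac{i-1}{n},\frac{i}{n})$, the formula says
that $b_i=\frac{2}{n}T_i(V)$. By Lemma~\ref{l:tent}, each bid is uniform
on $[0,2/n]$ and the total is constant. The total therefore equals its
mean, which is 1, and Lemma~\ref{l:marginal} applies.
\end{proof}

This completes the proof of the main theorem of \cite{KQT}.

\section{The Case of Any Number of Bidders}
\label{s:many}
We now look for bids with marginals $F_k$ and total 1 for an arbitrary
$k$.

\subsection{A Formula When $k$ Divides $n$}
The algorithm in the next lemma is that of \cite{KQT}, sampled with gamma
variables as in \cite{BEJ}. It is not needed in \S\ref{s:all}.

\begin{lemma}
\label{l:gamma}
Suppose that $k$ divides $n$, and split the objects into $k$ classes of
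equal size. Let $G_1,\ldots,G_k$ be independent gamma variables with
shape $1/(k-1)$ and scale $1$, and let $G$ be their sum. Bid
$\frac{k}{n}G_j/G$ on every object of class $j$. These bids sum to $1$
and each has distribution $F_k$.
\end{lemma}
\begin{proof}
The total is $\sum_j G_j/G=1$. Since
$\E\,e^{-\lambda G_j}=(1+\lambda)^{-1/(k-1)}$, the variable $G-G_j$ is
exponential with mean 1. It is independent of $G_j$, so for $0<t\leq 1$,
\[
\prob\{G_j/G\leq t\}=\prob\{G-G_j\geq(1/t-1)G_j\}
=\E\,e^{-(1/t-1)G_j}=t^{1/(k-1)}.
\]
\end{proof}

\subsection{Existence for All $n\geq k$}
\label{s:all}
The density of $F_k$ is nonincreasing, so it is a mixture of uniform
densities on intervals $(0,z)$. If a thin layer is removed from the right
end of such a uniform density, what remains is still nonincreasing. The
next lemma uses tents to assemble $n$ such layers into bids with total 1.

\begin{lemma}
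\label{l:layer}
Let $z_1,\ldots,z_n\in(0,1]$ satisfy $1<\sum z_i\leq 2$. There are
lengths $\ell_i\in(0,z_i]$ and random variables $X_i$, uniform on
$[z_i-\ell_i,z_i]$, such that $\sum X_i=1$.
\end{lemma}
\begin{proof}
Let $h=\sum z_i-1\in(0,1]$. Then $\sum\min(z_i,h)\geq 2h$. Indeed, if no
$z_i$ exceeds $h$, this sum is $1+h$. If $z_j>h$, then term $j$ is $h$,
and the other terms add up to at least $h$ because
$\sum_{i\neq j}z_i\geq h$. Scale the numbers $\min(z_i,h)$ down by a
common factor to obtain lengths $\ell_i$ with total $2h$. It suffices to
find variables $U_i$, uniform on $[0,1]$, for which $\sum\ell_iU_i$ is
constant. The constant must be the mean $h$, so we can take
$X_i=z_i-\ell_iU_i$.

Let $p$ be the first index with $\ell_1+\cdots+\ell_p\geq h$. The three
groups of indices $i<p$, $i=p$, and $i>p$ have total lengths
$L_1,L_2,L_3\leq h$. Let $V$ be uniform on $[0,1)$. If some $L_j=h$, set
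$U_i=V$ in that group and $U_i=1-V$ elsewhere. Otherwise cut the circle
into three arcs with $d_j$ proportional to $1/(h-L_j)$, and set
$U_i=T_j(V)$ in group $j$. Since
\[
d_1(1-d_1)=d_1d_2d_3\left(\frac{1}{d_2}+\frac{1}{d_3}\right)
\qquad\mbox{and}\qquad (h-L_2)+(h-L_3)=L_1,
\]
and likewise for the other two groups, the numbers $d_j(1-d_j)$ are
proportional to the $L_j$. By Lemma~\ref{l:tent},
$\sum_i\ell_iU_i=\sum_jL_jT_j(V)$ is constant.
\end{proof}

The following lemma is, up to translation and scaling, the sufficiency
part of the theorem of Wang and Wang \cite{WW16} on decreasing densities.
Several ingredients of our proof have precedents. The mixture
representation is Khintchine's. Pebody \cite{Peb} also uses it, switches
coordinates one at a time, and removes mass while preserving
monotonicity. The grouping in Lemma~\ref{l:layer} is a familiar step
\cite{BG,PRL}, and \cite{BG} also couples three variables along line
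segments. Our shortcut is that it is enough to remove \emph{some}
positive mass, which Lemma~\ref{l:layer} always allows.

\begin{lemma}
\label{l:mix}
Let $f_1,\ldots,f_n$ be nonincreasing probability densities on $(0,1)$
whose means sum to $1$. There are random variables with these densities
whose sum is $1$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the set of $x\in[0,1]^n$ with $\sum x_i=1$. Call a finite
Borel measure $\mu$ on $\Delta$ \emph{admissible} if each remainder
\[
R_i(t)=\int_0^t f_i(u)\,du-\mu(x_i\leq t),\qquad 0\leq t\leq 1,
\]
is concave, nondecreasing, and zero at $t=0$. The zero measure is
admissible. The $i$-th marginal of an admissible measure is at most
$f_i(u)\,du$, and this bound passes to weak limits. So the marginals of a
limit have no atoms, the remainders converge pointwise, and the limit is
admissible. As $\Delta$ is compact, some admissible $\mu$ has the largest
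total mass, say $1-m$. If $m=0$, every $R_i$ vanishes and $\mu$ is the
required joint distribution. Suppose that $m>0$.

Each $R_i$ is continuous and concave, so it has a nonincreasing density
$r_i$, of mass $m$. Pick a point uniformly under the graph of $r_i$, and
let $Z_i\in(0,1]$ be the width of that region at the height of the point.
Given the height, the abscissa is uniform on $(0,Z_i)$. Hence, for almost
every $t$,
\[
r_i(t)=m\,\E\left[\frac{{\bf 1}(t<Z_i)}{Z_i}\right].
\]
Take $Z_1,\ldots,Z_n$ independent. Since $\mu$ lives on $\Delta$, we have
$\sum_i\int_0^1 t\,r_i(t)\,dt=1-(1-m)=m$, which says that
$\E\sum Z_i=2$.

The event $S$ that $1<\sum Z_i\leq 2$ has positive probability. To see
this, let $Z'$ be an independent copy of the vector $Z$. With positive
probability, $\sum Z_i\leq 2\leq\sum Z'_i$. In that case, replace the
coordinates of $Z$ by those of $Z'$ from left to right. Each step raises
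the sum by at most 1, so the first of these $n+1$ vectors whose sum
exceeds 1 has sum at most 2. Each of the $n+1$ vectors is distributed as
$Z$, and so $\prob(S)>0$.

On $S$, obtain $\ell_i$ and $X=(X_1,\ldots,X_n)$ from
Lemma~\ref{l:layer} with $z=Z$ and an independent $V$; the formulas there
are measurable in $(z,V)$. Put $\epsilon=\min_i\ell_i/Z_i>0$, and define
a nonzero measure on $\Delta$ by
$\nu(B)=m\,\E[\epsilon\,{\bf 1}(S,\ X\in B)]$. The $i$-th remainder of
$\mu+\nu$ has density
\[
m\,\E\left[\frac{{\bf 1}(t<Z_i)}{Z_i}
-\frac{\epsilon}{\ell_i}\,{\bf 1}(S,\ Z_i-\ell_i\leq t<Z_i)\right],
\]
where the second term is zero outside $S$. Since
$\epsilon/\ell_i\leq 1/Z_i$, the expression in brackets is nonnegative
and nonincreasing in $t$. Thus $\mu+\nu$ is admissible and has more mass
than $\mu$, a contradiction.
\end{proof}

\begin{theorem}
\label{t:many}
For all $n\geq k\geq 2$, there exists a distribution of bid sequences
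with total $1$ and all marginals $F_k$. If the disadvantaged bidders all
draw from it independently, it secures $n/k$ objects for each of them,
which is optimal. When $k$ divides $n$, Lemma~\ref{l:gamma} gives such a
distribution explicitly.
\end{theorem}
\begin{proof}
The density of $F_k$ is proportional to $t^{1/(k-1)-1}$ on
$(0,k/n)\subseteq(0,1)$ and is zero beyond $k/n$. It is nonincreasing and
has mean $1/n$. Apply Lemma~\ref{l:mix} and then Lemma~\ref{l:marginal}.
\end{proof}

\section{An Extension and Open Problems}
\label{s:ext}
Kao et al.\ also consider $q$ objects with positive real values
$n_1,\ldots,n_q$ of total $n$, where the bid on object $i$ is written as
$n_ib_i$. They conjecture that the $b_i$ can all have distribution $F_k$
while the bids sum to 1 \cite[Conjecture~5.3]{KQT}. This needs a
restriction on the values, and Lemma~\ref{l:mix} shows that the obvious
one is enough. The cases $k=2$ and $k=3$ were known; see \cite{BEJ,PRL}.

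\begin{theorem}
There exist $b_1,\ldots,b_q$, each with distribution $F_k$, such that
$\sum n_ib_i=1$ if and only if $n_i\leq n/k$ for every $i$.
\end{theorem}
\begin{proof}
The support of $n_ib_i$ is $[0,kn_i/n]$, and no bid can exceed 1. So the
condition is necessary. When it holds, the distribution prescribed for
$n_ib_i$ has a nonincreasing density on $(0,1)$ and mean $n_i/n$. These
means sum to 1, and Lemma~\ref{l:mix} applies.
\end{proof}

We leave two problems open. The first is to find a sampling formula as
short as that of Theorem~\ref{t:two} when $k\geq 4$ does not divide $n$,
since the proof of Lemma~\ref{l:mix} supplies none. The second concerns
$k\geq 3$ bidders and an object worth more than $n/k$. The marginals
$F_k$ are then infeasible, and our argument does not say what should
replace them.

\end{document}
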